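# Sharp Rates for Approximate Maximum Entropy Regularization with Unbounded Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite measure is recovered from a noisy generalized moment by maximum entropy on the mean, using $n$ random nodes and an operator known up to an error $\delta$ in $L^p$. For compactly supported priors and $p=2$, Loubes and Rochet gave the rate $\delta+n^{-1/2}$. We find the exact worst-case rate for every prior with a finite Laplace transform. Their rate holds without a condition linking $n$ and $\delta$ exactly when the prior is sub-Gaussian. We also treat priors whose Laplace transform is not everywhere finite, for which the solution may have atoms. For nondegenerate atoms in dimension $d\ge3$ and $p=2$, the exact rate is $n^{-1/d}+\delta^{1/2}n^{1/4}$. The best $n$ gives $\delta^{2/(d+4)}$, which is locally minimax among all procedures.

## 1 Introduction

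Consider the recovery of a finite measure $\mu$ from an observation
$$y=\int_{\mathcal X}\Phi\,d\mu+\text{noise},$$
where the noise has norm at most $\eta$. Maximum entropy on the mean selects, among the measures compatible with $y$, a minimizer of a convex functional built from a prior $\nu$ on $\mathbb R_+$ (Gamboa and Gassiat, 1997). The Poisson prior gives Shannon's entropy and the exponential prior gives Burg's. In the second case the minimizer may have a singular part (Borwein and Lewis, 1993).

When only an approximation of $\Phi$ is available, one can solve the problem for that approximation on $n$ random nodes. This is the approximate maximum entropy on the mean (AMEM) estimate of Loubes and Pelletier (2008). The main theorem of Loubes and Rochet (2009) gives it the rate $\delta+n^{-1/2}$, where $\delta$ is the $L^2$ error of the operator. That theorem assumes that the log-Laplace transform $\Lambda$ of $\nu$ has a bounded derivative. This means that $\nu$ has compact support, which excludes both classical entropies.

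Rochet (2012) obtained a related bound for generalized empirical likelihood, with $\Lambda''$ bounded and an operator error controlled in $L^4$. King-Roskamp et al. (2026) proved the rate $n^{-1/2}$ in a different model, with an exact operator and a compactly supported prior that is itself sampled. In the presence of a singular part, Ringh, Karlsson and Lindquist (2016) proved convergence of grid discretizations for trigonometric moments. Ghosh and Chaudhuri (2019) studied the related concentration of misspecified empirical likelihood weights. We know of no earlier lower bound for the AMEM estimate, and of no rate for it when the solution is singular.

We remove the compact support assumption and prove matching upper and lower bounds.

- Theorem 1 treats regular solutions, which covers every prior with $\Lambda$ finite. The operator error is measured in any $L^p$, the data may be infinite-dimensional, and no linear independence is needed. The rate has a third term, which grows with $n$. For Shannon's entropy and $p=2$, convergence is guaranteed exactly when $\delta\sqrt n=o(\log n)$.
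- Theorem 2 treats solutions with nondegenerate atoms. Both terms of the earlier rate then change. The number of nodes acts as a regularization parameter, and tuning it gives a locally minimax procedure.

Section 2 defines the estimate. Section 3 states and proves the theorems and applies them to the usual priors. The supporting lemmas are in Section 4.

## 2 Notation and definitions

### 2.1 The inverse problem

Let $P$ be a probability measure on a Borel set $\mathcal X\subset\mathbb R^d$, and let $\Phi$ be a bounded measurable map from $\mathcal X$ to a separable Hilbert space $\mathbb H$. We write $\mu[f]=\int f\,d\mu$. Let $K$ be the closed ball of $\mathbb H$ with centre $y$ and radius $\eta>0$.

For a probability measure $\nu$ on $\mathbb R_+$, put
$$\Lambda(s)=\log\int e^{sz}d\nu(z),\qquad \Lambda^*(z)=\sup_s\{sz-\Lambda(s)\},\qquad \alpha=\sup\{s:\Lambda(s)<\infty\}.$$
We set $\Lambda'(s)=+\infty$ for $s\ge\alpha$ and write $\bar z$ for the mean of $\nu$. When $\alpha<\infty$, we also suppose that $\mathcal X$ is compact, $\Phi$ is continuous and $P$ has full support.

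For a finite nonnegative measure with Lebesgue decomposition $\mu=gP+\sigma$, let
$$I(\mu)=P[\Lambda^*(g)]+\alpha\,\sigma(\mathcal X),\qquad\text{with }\infty\cdot0=0 .$$
The target $\mu^*$ is the minimizer of $I$ under the constraint $\mu[\Phi]\in K$.

### 2.2 The AMEM estimate

Fix $1\le p<\infty$. The available operator is an element $\Psi$ of
$$\mathcal A(\delta)=\{\Psi:\ \|\Psi-\Phi\|_{L^p(P)}\le\delta\}.$$
In Loubes and Rochet (2009), $p=2$, $\Psi=\Phi_m$ and $\delta=O(\varphi_m^{-1})$.

Let $X_1,\dots,X_n$ be independent nodes with law $P$ and empirical measure $P_n$. Let $L_n=n^{-1}\sum_iZ_i\delta_{X_i}$. Among the laws $Q$ of $(Z_1,\dots,Z_n)$ such that $\mathbb E_QL_n[\Psi]\in K$, let $\hat Q$ minimize the relative entropy $\mathrm{KL}(Q|\nu^{\otimes n})$. The AMEM estimate is $\hat\mu=\mathbb E_{\hat Q}L_n$, with $\hat\mu=0$ if there is no minimizer of finite entropy. The dual criteria are
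$$H(\Phi,v)=P[\Lambda(\langle v,\Phi\rangle)]-\langle v,y\rangle+\eta\|v\|$$
and $H_n(\Psi,v)$, defined in the same way with $P_n$ and $\Psi$.

We use the total variation norm and the norm
$$\|\xi\|_{BL}=\sup\{\xi[f]:\ |f|\le1,\ \mathrm{Lip}(f)\le1\}.$$
The subdifferential of the norm at $v$ is $\partial\|v\|=\{u:\|u\|\le1,\ \langle u,v\rangle=\|v\|\}$. Balls $B(x,t)$ of $\mathbb R^d$ are open. The positive constants $c,C$ may change from line to line and never depend on $n$, $\delta$ or $\Psi$.

## 3 Convergence of the AMEM estimate

### 3.1 Main result for regular solutions

**Assumption 1.** There is $g_0\in L^1(P)$, with values in the convex hull of the support of $\nu$, such that $\|P[\Phi g_0]-y\|<\eta$.

**Assumption 2.** The prior is not a point mass, and $\alpha>0$. If $\alpha<\infty$, then $\Lambda'(s)\to\infty$ as $s\uparrow\alpha$.

Under these assumptions, Lemma 1 gives the following dual description. The function $H(\Phi,\cdot)$ has a minimizer $v^*$. With $s^*=\langle v^*,\Phi\rangle\le\alpha$ and $g^*=\Lambda'(s^*)$,
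$$\mu^*=g^*P+\sigma,\qquad \mu^*[\Phi]=y-\eta u^*,\qquad u^*\in\partial\|v^*\|,\tag{1}$$
where $\sigma\ge0$ is carried by $\{s^*=\alpha\}$.

On an event $\Omega_\Psi$ of probability at least $1-C(\delta+n^{-1/2})$, the function $H_n(\Psi,\cdot)$ has a minimizer. Every minimizer $\hat v$ has norm at most a constant $R$, and $\hat s=\langle\hat v,\Psi\rangle<\alpha$ at all nodes. With $\hat g=\Lambda'(\hat s)$,
$$\hat\mu=\hat gP_n,\qquad\hat\mu[\Psi]=y-\eta\hat u,\qquad\hat u\in\partial\|\hat v\|.\tag{2}$$

Call the solution *regular* if $\sup s^*<\alpha$. This is automatic when $\alpha=\infty$. For $M\ge1$, with $\sup\emptyset=0$, define
$$\rho_M(\delta,n)=\frac1{\sqrt n}+\delta+\min\Big\{1,\ \delta^p\sup_{1\le t\le M\delta n^{1/p}}\frac{\Lambda'(t)}{t^{p-1}}\Big\}.$$

**Theorem 1 (Exact rate for regular solutions).** *Let Assumptions 1 and 2 hold, and let the solution be regular.*

*(i) For every $\varepsilon>0$ there is $M\ge1$ with the following property. If $M\rho_M(\delta,n)\le1$ and $\Psi\in\mathcal A(\delta)$, then with probability at least $1-\varepsilon$,*
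$$\|\hat v-v^*\|+\|\hat\mu-g^*P_n\|_{TV}\le M\rho_M(\delta,n).$$
*On this event, every measurable $f$ with $|f|\le1$ satisfies*
$$|(\hat\mu-\mu^*)[f]|\le M\rho_M(\delta,n)+|(P_n-P)[fg^*]|,$$
*and the last term has expectation at most $Cn^{-1/2}$.*

*(ii) Suppose that $P$ has no atoms and $\bar zP[\Phi]\notin K$. There are two bounded functions, $f_1=s^*$ and $f_2$, with the following property. For every $M\ge1$ there is $\kappa>0$ such that, whenever $\delta\le\kappa$ and $n\ge1/\kappa$, some $\Psi\in\mathcal A(\delta)$ satisfies*
$$\mathbb P\Big(\max_{j=1,2}|(\hat\mu-\mu^*)[f_j]|\ge\kappa\rho_M(\delta,n)\Big)\ge\kappa .$$

The condition $\bar zP[\Phi]\notin K$ says that the prior mean does not already fit the data. If $\Lambda'$ is bounded, then $\rho_M\asymp\delta+n^{-1/2}$, which is the rate of Loubes and Rochet.

**Remark 1.** Two features of their statement have to be changed.

First, it bounds $\|\hat\mu-\mu^*\|_{TV}$. These measures are mutually singular when $P$ has no atoms, so the rate must be read against a fixed bounded test function. Part (i) gives this, together with a valid total variation bound.

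Second, it allows equality in Assumption 1. Take $\nu$ uniform on $\{0,1\}$, $\Phi\equiv1$, $K=[1,3]$ and $\Psi\equiv1-\delta$. Then $\mu^*=P$, while $\hat\mu=0$ for every $0<\delta<1$. For a given $y$, the strict inequality excludes only one value of $\eta$.

**Proof of (i).** We use the standard principle that quadratic growth makes a minimizer stable under Lipschitz perturbations (Bonnans and Shapiro, 2000). As in Owen (1990), we also bound the largest term in the sample.

Choose $\epsilon_0\in(0,1]$ so that $\langle v,\phi\rangle$ stays in a compact subset of $(-\infty,\alpha)$ whenever $\|v-v^*\|\le\epsilon_0$ and $\phi$ is within $\epsilon_0$ of the range of $\Phi$. Let $e(x)=\|\Psi(x)-\Phi(x)\|$ and $\|v-v^*\|\le\epsilon_0$.

Where $e\le\epsilon_0$, we can apply the mean value theorem. Where $e>\epsilon_0$, we have $\|\Psi\|\le Ce$ and $\langle v,\Psi\rangle\le C_0e$ for a constant $C_0\ge1/\epsilon_0$. Since $\Lambda'$ is positive and increasing,
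$$\|\Lambda'(\langle v,\Psi\rangle)\Psi-\Lambda'(\langle v,\Phi\rangle)\Phi\|+|\Lambda'(\langle v,\Psi\rangle)-\Lambda'(\langle v,\Phi\rangle)|\le CW,\tag{3}$$
where $W=e+e\Lambda'(C_0e)\mathbf 1_{e>\epsilon_0}$.

Put $N=(4/\varepsilon)^{1/p}$ and $\rho=\rho_{C_0N}(\delta,n)$. Taking $M$ large in the statement makes $\rho$ as small as we need. A union bound gives $\max_ie(X_i)\le N\delta n^{1/p}$ with probability at least $1-\varepsilon/4$. For $t=C_0e$ we have $e\Lambda'(t)=C_0^{p-1}e^p\,\Lambda'(t)/t^{p-1}$, so
$$P\big[W\mathbf 1_{e\le N\delta n^{1/p}}\big]\le C\rho .$$
By Markov's inequality, $P_n[W]\le C\rho$ with probability at least $1-\varepsilon/2$.

In that case (3) shows that $H_n(\Psi,\cdot)-H_n(\Phi,\cdot)$ is finite and $C\rho$-Lipschitz on the ball of radius $\epsilon_0$ about $v^*$. By Lemma 2, with probability at least $1-\varepsilon$, the event $\Omega_\Psi$ also holds and
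$$H_n(\Psi,v^*+w)-H_n(\Psi,v^*)\ge c\|w\|^2-C\rho\|w\|\qquad(\|w\|\le\epsilon_0).$$
For small $\rho$, convexity forces $\|\hat v-v^*\|\le C\rho$. Using (3) again,
$$\|\hat\mu-g^*P_n\|_{TV}=P_n[|\hat g-g^*|]\le CP_n[W]+C\|\hat v-v^*\|\le C\rho .$$
The assertion about $f$ follows because $\mu^*=g^*P$ and $g^*$ is bounded. ∎

**Proof of (ii).** We show that an operator error which lowers the optimal entropy is detected by $s^*$. Put
$$\Delta=(\mu^*-\hat\mu)[s^*],\qquad I^*=P[\Lambda^*(g^*)],\qquad b=P[\Phi(g^*-\bar z)].$$
Since $\bar zP[\Phi]\notin K$, we have $b\ne0$ and $I^*>0$. Let $T_n$ be the sum of the norms of $(P_n-P)[F]$ over the five bounded functions $F=\Lambda(s^*),\Lambda^*(g^*),g^*,\Phi,\Phi g^*$. Then $\mathbb ET_n\le Cn^{-1/2}$.

Work on $\Omega_\Psi$. Young's inequality and its equality case give
$$\hat\mu[s^*]\le P_n[\Lambda(s^*)]+P_n[\Lambda^*(\hat g)],\qquad\mu^*[s^*]=P[\Lambda(s^*)]+I^*.$$
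For any function $z$ on the nodes, convexity gives
$$P_n[\Lambda^*(\hat g)]\le P_n[\Lambda^*(z)]+\langle\hat v,\hat\mu[\Psi]-P_n[\Psi z]\rangle .$$
By (2), $\hat\mu[\Psi]$ minimizes $\langle\hat v,\cdot\rangle$ over $K$, and $K$ contains $P[\Phi g^*]$. Therefore
$$\Delta\ge I^*-P_n[\Lambda^*(z)]-R\,\|P_n[\Psi z]-P[\Phi g^*]\|-T_n.\tag{4}$$
For $0\le\theta\le1$, the function $g_\theta=(1-\theta)g^*+\theta\bar z$ satisfies
$$\Lambda^*(g_\theta)\le(1-\theta)\Lambda^*(g^*),\qquad P[\Phi g_\theta]=P[\Phi g^*]-\theta b .$$
We now treat the three terms of $\rho_M$.

*The term $\delta$.* Take $\theta=\delta P[g^*]/\|b\|$, $\Psi=\Phi+\theta b/P[g^*]$ and $z=g_\theta$. Then (4) gives $\Delta\ge\theta I^*-C(\theta^2+T_n)$. Hence $\Delta\ge c\delta-Cn^{-1/2}$ with probability at least $1/2$.

*The third term.* Call it $\gamma$, and suppose $\gamma>0$. Choose $t\in[1,M\delta n^{1/p}]$ with $\delta^pt^{1-p}\Lambda'(t)>\gamma/2$. Let $L$ be a large constant, specified below. Choose a set $A$ and an operator $\Psi\in\mathcal A(\delta)$ by
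$$P(A)=\Big(\frac{\delta}{Lt\|b\|}\Big)^p,\qquad\Psi=\Phi+Lt\,b\,\mathbf 1_A .$$
We have $nP(A)\ge(ML\|b\|)^{-p}$. By the Paley–Zygmund and Markov inequalities, there are constants $\kappa_1,N>0$ such that
$$P(A)/2\le P_n(A)\le NP(A)$$
with probability at least $\kappa_1$. On this event set
$$\zeta=\beta\gamma t^{p-1}\delta^{-p},\qquad\theta=Lt\zeta P_n(A).$$
If the constant $\beta\le1/2$ is small enough, then $c\gamma\le\theta\le1$.

Suppose $\gamma\ge\bar z\delta/\beta$. Then $\bar z\le\zeta<\Lambda'(t)$. Thus $\zeta=\Lambda'(s)$ for some $0\le s<t$, and $\Lambda^*(\zeta)=s\zeta-\Lambda(s)\le t\zeta$. Take $z=\zeta$ on $A$ and $z=g_\theta$ elsewhere. Then
$$P_n[\Lambda^*(z)]\le(1-\theta)I^*+\theta/L+T_n,$$
$$P_n[\Psi z]=P_n[\Phi g_\theta]+\theta b+P_n[\mathbf 1_A\Phi(\zeta-g_\theta)].$$
Since $g_\theta\le C\bar z\le C\zeta$, the last term has norm at most $C\zeta P_n(A)\le C\theta/L$. So (4) gives
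$$\Delta\ge\theta(I^*-C_1/L)-CT_n,$$
where $C_1$ does not depend on $L$. Fix $L=2C_1/I^*$. With probability at least $\kappa_1/2$,
$$|\Delta|\ge c\gamma-C(\delta+n^{-1/2}).$$
For $C$ large, this inequality is trivial in the remaining case $\gamma<\bar z\delta/\beta$.

*The term $n^{-1/2}$.* Take $\Psi=\Phi$, and let $f_2$ be the indicator of a fixed set of probability $a\le1/2$. As $g^*$ is bounded away from zero, $g^*f_2$ has variance at least $ca$. By the central limit theorem, for large $n$,
$$|(P_n-P)[g^*f_2]|\ge c\sqrt{a/n}$$
with probability at least $1/2$. By (i) with $\delta=0$ and the law of large numbers,
$$|(\hat\mu-g^*P_n)[f_2]|\le C\|\hat v-v^*\|P_n[f_2]\le Can^{-1/2}$$
with probability at least $3/4$. The constants do not depend on $a$. For small $a$, the error on $f_2$ is therefore at least a constant times $n^{-1/2}$, with probability at least $1/4$.

The largest of the three lower bounds is at least a constant times $\rho_M(\delta,n)$. ∎

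### 3.2 Main result for solutions with a singular part

**Assumption 3.**

- (a) $\alpha<\infty$, and $\Lambda''(s)=O((\alpha-s)^{-2})$ as $s\uparrow\alpha$.
- (b) $\mathcal X=[0,1]^d$ with $d\ge3$, $\Phi$ is of class $C^2$, and $P$ has a density bounded away from $0$ and $\infty$.
- (c) The set $\{s^*=\alpha\}$ consists of $J\ge1$ interior points $x_1,\dots,x_J$, at which the Hessian of $s^*$ is negative definite. The vectors $\Phi(x_j)$ are linearly independent, and $\sigma=\sum_ja_j\delta_{x_j}$ with all $a_j>0$.

Put
$$h=h(\delta,n)=n^{-1/d}+\big(\delta n^{1/p}\big)^{1/2}.$$

**Theorem 2 (Exact rate and optimality for singular solutions).** *Let Assumptions 1–3 hold.*

*(i) For every $\varepsilon>0$ there is $M$ such that, if $Mh\le1$ and $\Psi\in\mathcal A(\delta)$, then with probability at least $1-\varepsilon$,*
$$\|\hat v-v^*\|+\|\hat\mu-\mu^*\|_{BL}\le Mh .$$

*(ii) There are $\kappa>0$ and a fixed function $f$, with $|f|\le1$ and $\mathrm{Lip}(f)\le1$, such that for all $\delta\ge0$ and $n\ge1/\kappa$, some $\Psi\in\mathcal A(\delta)$ satisfies*
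$$\mathbb P\big((\hat\mu-\mu^*)[f]\ge\kappa\min(h,1)\big)\ge\kappa .$$

*(iii) Part (i) holds uniformly when the true operator ranges over a small $C^2$ neighbourhood $\mathcal U$ of $\Phi$. Thus $n\asymp\delta^{-pd/(2p+d)}$ gives an error $O_P(\delta^{p/(2p+d)})$, uniformly on $\mathcal U$.*

*Conversely, let $\delta$ be small. For any procedure based on $\Psi$, possibly randomized, there are a true operator in $\mathcal U$ and a $\Psi$ within $\delta$ of it in $L^p$ for which the $BL$ error is at least $\kappa\delta^{p/(2p+d)}$ with probability at least $1/2$.*

**Remark 2.** Condition (a) covers the exponential, gamma, negative binomial and inverse Gaussian priors. For the first three, integrability of $g^*$ near an interior point of $\{s^*=\alpha\}$ forces $d\ge3$.

For an example, take the standard exponential prior and $\Phi(x)=1-|x-x_1|^2$, with $x_1$ interior. If $a_1=y-\eta+1-P[|x-x_1|^{-2}]$ is positive, then $v^*=1$ and $\mu^*=|x-x_1|^{-2}P+a_1\delta_{x_1}$.

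Condition (c) is the analogue of the nondegenerate source condition of Duval and Peyré (2015). The split into near and far regions below is also borrowed from sparse recovery (Candès and Fernandez-Granda, 2013). We do not treat nonregular solutions outside Assumption 3.

Let $r(x)=\min_j|x-x_j|$. By Assumption 3, for $s<\alpha$ in any bounded range,
$$cr^2\le\alpha-s^*\le Cr^2,\qquad\Lambda'(s)\le\frac C{\alpha-s},\qquad\Lambda''(s)\le\frac C{(\alpha-s)^2}.\tag{5}$$
In particular $g^*\le Cr^{-2}$, and $r^{-2}$ is integrable. Testing against $(t-|x-x_1|)_+$ shows that, for $t\le1$ and any nonnegative measure $\mu$,
$$\mu(B(x_1,t))\le a_1/2\quad\Longrightarrow\quad\|\mu-\mu^*\|_{BL}\ge a_1t/2.\tag{6}$$

**Proof of (i).** For small $h$, there is an event $\mathcal E\subset\Omega_\Psi$ of probability at least $1-\varepsilon$ on which each $x_j$ has a node within distance $Ch$, and
$$\max_i\|(\Psi-\Phi)(X_i)\|\le Ch^2,\qquad P_n[r^{-2}]\le C,\qquad\|g^*P_n-g^*P\|_{BL}\le Ch .$$
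These four properties follow from the lower bound on the density, a union bound, Markov's inequality and Lemma 3, respectively. We work on $\mathcal E$.

*Step 1: the total mass.* For $s<\alpha$ we have $\frac\alpha2\Lambda'(s)\le s\Lambda'(s)+C(1+|s|)$. Also $\hat\mu[\hat s]\le R\|y\|$ by (2). Hence $\hat\mu(\mathcal X)\le C$, and the signed measure $\xi=\hat\mu-g^*P_n$ has $|\xi|(\mathcal X)\le C$. Subtracting (1) from (2) gives
$$\Big\|\xi[\Phi]-\sum_ja_j\Phi(x_j)+\eta(\hat u-u^*)\Big\|\le Ch.\tag{7}$$

*Step 2: the dual variable.* Put $w=\hat v-v^*$, $\omega=\langle w,\Phi\rangle$ and $D=h^2+h\|w\|$. At the nodes,
$$|\hat s-s^*-\omega|\le Ch^2,\qquad(\hat g-g^*)(\hat s-s^*)\ge0 .$$
Thus $\xi[\omega]\ge-Ch^2$. Pairing (7) with $w$ yields
$$\eta\langle w,\hat u-u^*\rangle-\sum_ja_j\omega(x_j)\le CD.\tag{8}$$

At the node nearest to $x_j$, the inequality $\hat s<\alpha$ and (5) give $\omega\le Ch^2$. Since $\omega$ is $C\|w\|$-Lipschitz, $\omega(x_j)\le CD$ for every $j$.

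Let $w_\perp$ be the component of $w$ orthogonal to $u^*=v^*/\|v^*\|$. Using $\|\hat v\|^2-\langle u^*,\hat v\rangle^2=\|w_\perp\|^2$ and $\|\hat u\|\le1$, we get
$$\langle w,\hat u-u^*\rangle=\|\hat v\|-\langle u^*,\hat v\rangle+\|v^*\|(1-\langle\hat u,u^*\rangle)\ge\frac{\|w_\perp\|^2}{2R}+\frac{\|v^*\|}2\|\hat u-u^*\|^2.\tag{9}$$
Since all $a_j$ are positive, (8) now implies
$$\|w_\perp\|^2+\|\hat u-u^*\|^2+\max_j|\omega(x_j)|\le CD .$$
The remaining component of $w$ is controlled by the identity
$$\omega(x_1)=\frac{\alpha}{\|v^*\|}\langle w,u^*\rangle+\langle w_\perp,\Phi(x_1)\rangle.\tag{10}$$
As $D$ is bounded, we obtain $\|w\|^2\le C(h^2+h\|w\|)$. Therefore
$$\|w\|+\|\hat u-u^*\|\le Ch,\qquad\max_j|\omega(x_j)|\le Ch^2.\tag{11}$$

*Step 3: the measure.* By (11), $|\hat s-s^*|\le C(h^2+hr)$ at the nodes. For a large constant $L$, this is at most $(\alpha-s^*)/2$ where $r\ge Lh$. Then (5) gives
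$$|\hat g-g^*|\le Ch\,r^{-3}\quad\text{at nodes with }r\ge Lh.\tag{12}$$
Consequently
$$|\xi|[r]\le Lh\,|\xi|(\mathcal X)+ChP_n[r^{-2}]\le Ch .$$
Move the mass of $\xi$ at each node to a nearest $x_j$. This produces numbers $\hat a_j$ with $\|\xi-\sum_j\hat a_j\delta_{x_j}\|_{BL}\le Ch$. By (7) and (11), $\|\sum_j(\hat a_j-a_j)\Phi(x_j)\|\le Ch$. Linear independence gives $|\hat a_j-a_j|\le Ch$. The decomposition $\hat\mu-\mu^*=(\xi-\sigma)+(g^*P_n-g^*P)$ finishes the proof. ∎

**Proof of (ii).** By decreasing $\delta$ and $\kappa$, it suffices to treat $h$ below a small constant. Use the event $\mathcal E$ with $\varepsilon=1/10$. Its constants do not depend on $\Psi$.

*Step 1: displacing an atom.* We find a constant $\theta>0$ and $\Psi\in\mathcal A(\delta)$ such that, with probability at least $1/2$, $\mathcal E$ holds and
$$\hat\mu(B(x_1,\theta h))\le a_1/4.\tag{13}$$
Let $\tau=\delta n^{1/p}$, and let $\beta>0$ be a small constant. There is $C_\beta\ge1$ such that, if $\sqrt\tau\ge C_\beta n^{-1/d}$, the shell $\beta\sqrt\tau\le|x-x_1|\le2\beta\sqrt\tau$ contains a set $A$ with $P(A)=1/n$. In that case take $\Psi=\Phi+\tau u^*\mathbf 1_A$, and note that $h\le2\sqrt\tau$.

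With probability at least $1-e^{-1}-1/10>1/2$, $\mathcal E$ holds and some node $X_l$ lies in $A$. By (5) and (11), each node $X_i\in B(x_1,\beta\sqrt\tau)$ then satisfies
$$\alpha-\hat s(X_i)>\hat s(X_l)-\hat s(X_i)\ge\tau\langle\hat v,u^*\rangle-C\beta^2\tau-C\beta\tau\ge\tau\|v^*\|/4,$$
provided $\beta$ and $h$ are small. Hence $\hat g(X_i)\le C/\tau$, and
$$\hat\mu(B(x_1,\beta\sqrt\tau))\le C\tau^{-1}\beta^2\tau\,P_n[r^{-2}]\le C\beta^2 .$$
For small $\beta$, this proves (13) for every $\theta\le\beta/2$.

If instead $\sqrt\tau<C_\beta n^{-1/d}$, then $h\le Cn^{-1/d}$. Take $\Psi=\Phi$. For small $\theta$, the ball $B(x_1,\theta h)$ contains no node with probability at least $9/10$, and (13) follows again.

*Step 2: a fixed test function.* Enlarge $L$ so that (i) and (6) give $\hat\mu(B(x_1,Lh))>a_1/2$ on $\mathcal E$. Together with (13), this gives
$$\hat\mu[r\mathbf 1_{r<Lh}]\ge a_1\theta h/4 .$$
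Let $f=\min(r,t)$ for a fixed $t\le1$, and suppose $Lh\le t$. By (12),
$$(\hat\mu-\mu^*)[f]\ge\frac{a_1\theta h}4-P_n[rg^*\mathbf 1_{r<Lh}]-ChP_n[fr^{-3}]-|(P_n-P)[fg^*]|.$$
The three subtracted terms have expectations at most $Ch^{d-1}$, $ChP[fr^{-3}]$ and $Cn^{-1/2}\le Ch^{3/2}$. For the last one we used $fg^*\le C/r\in L^2(P)$.

By dominated convergence, $P[fr^{-3}]\to0$ as $t\to0$. Choose $t$ small, and then $h$ small. Markov's inequality shows that the three terms sum to at most $a_1\theta h/8$ with probability at least $3/4$. Thus $(\hat\mu-\mu^*)[f]\ge a_1\theta h/8$ with probability at least $1/4$. ∎

**Proof of (iii).** Uniformity on $\mathcal U$ is Lemma 4. For the converse we use a two-point argument. Let $\ell=\delta^{p/(2p+d)}$. Choose a smooth function $\chi$, supported in the unit ball and equal to the first coordinate on $B(0,1/2)$. Put
$$\tilde\Phi(x)=\Phi(x)+\beta\ell^2\chi\big((x-x_1)/\ell\big)u^* .$$
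The perturbation has $C^2$ norm at most $C\beta$ and $L^p$ norm at most $C\beta\ell^{2+d/p}=C\beta\delta$. Fix $\beta>0$ so that $\tilde\Phi\in\mathcal U\cap\mathcal A(\delta)$.

Denote the objects in (1) for $\tilde\Phi$ with a tilde. Put $\Delta=\|\tilde\mu-\mu^*\|_{BL}$ and $t=|\tilde x_1-x_1|$. The moment equations give
$$\|\tilde u-u^*\|\le C(\Delta+\ell^2).$$
If $\mathcal U$ is small, Lemma 4 gives $\langle\tilde u,u^*\rangle\ge1/2$. It also shows that $B(x_1,t)$ contains no atom of $\tilde\mu$ and has $\tilde\mu$-mass at most $Ct^{d-2}\le a_1/2$. Thus $t\le C\Delta$ by (6).

If $t\ge\ell/2$, it follows that $\Delta\ge c\ell$. Otherwise, since $\tilde x_1$ is a critical point of $\langle\tilde u,\tilde\Phi\rangle$,
$$0=\partial_1\langle\tilde u,\Phi\rangle(\tilde x_1)+\beta\ell\langle\tilde u,u^*\rangle .$$
As $x_1$ is a critical point of $\langle u^*,\Phi\rangle$, we get
$$\beta\ell/2\le C(t+\|\tilde u-u^*\|)\le C(\Delta+\ell^2).$$
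Again $\Delta\ge c\ell$ for small $\delta$.

The input $\Psi=\Phi$ is within $\delta$ of both $\Phi$ and $\tilde\Phi$. Any output is at distance at least $\Delta/2$ from $\mu^*$ or from $\tilde\mu$. One of these two events has probability at least $1/2$. ∎

### 3.3 Application to the usual priors

Let $\delta_m\to0$ and $n_m\to\infty$. Say that *convergence is guaranteed* if $\hat\mu\to\mu^*$ weakly in probability for every choice of $\Phi_m\in\mathcal A(\delta_m)$. The *exact rate* is the order in probability of the error on a fixed test function, for the worst such choice. Test functions are bounded in the regular case and Lipschitz in the singular case.

**Corollary.** *Let $\Phi$ be continuous. Assume the hypotheses of Theorem 1(ii) for the first four rows, and those of Theorem 2 for the last.*

| Prior | Convergence is guaranteed if and only if | Exact rate in that case |
|---|---|---|
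| $\Lambda(t)=O(t^p)$ as $t\to\infty$ | no condition | $\delta+n^{-1/2}$ |
| $\Lambda(t)\asymp t^q$, $q>p$ | $\delta^qn^{q/p-1}\to0$ | $\delta+n^{-1/2}+\delta^qn^{q/p-1}$ |
| Poisson | $\delta n^{1/p}=o(\log n)$ | $\delta+n^{-1/2}$ |
| $\alpha<\infty$, regular solution | $\delta n^{1/p}\to0$ | $\delta+n^{-1/2}$ |
| $\alpha<\infty$, Assumption 3 | $\delta n^{1/p}\to0$ | $n^{-1/d}+(\delta n^{1/p})^{1/2}$ |

*Under the hypotheses of Theorem 1(ii), convergence is guaranteed along all sequences $(\delta_m,n_m)$ if and only if $\Lambda(t)=O(t^p)$. For $p=2$, this means that $\nu$ is sub-Gaussian.*

**Proof.** By Theorem 1, convergence is guaranteed in the regular case if and only if $\rho_M(\delta_m,n_m)\to0$ for every $M$. Indeed, the proof of (ii) shows that a failure is detected by the continuous function $s^*$.

For $t>0$ we have $\Lambda(t)/t\le\Lambda'(t)\le\Lambda(2t)/t$, which gives the first two rows. If $\Lambda(t)$ is not $O(t^p)$, then $\Lambda'(t)/t^{p-1}$ is unbounded on $[1,\infty)$. For each $\delta>0$ we then have $\rho_1(\delta,n)\ge1$ for large $n$. This proves the last assertion.

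For the Poisson prior, $\Lambda'(t)=\bar ze^t$. Put $\tau=\delta n^{1/p}$. If $\tau=o(\log n)$, the third term of $\rho_M$ is at most $\bar z\tau^pe^{M\tau}/n=n^{-1+o(1)}$. If $\tau\ge c\log n$ along a subsequence, take $M\ge1/c$ and $t=\log n$. The third term then eventually equals $1$ along that subsequence.

The fourth row follows from $\Lambda'=\infty$ on $[\alpha,\infty)$. The fifth is Theorem 2. ∎

**Remark 3.** Suppose that $\alpha=\infty$ and that a bound on $\sup\|\Phi\|$ is known. Projecting the values of $\Psi$ on the corresponding ball gives $W\le Ce$ in (3). The modified estimate has the rate $\delta+n^{-1/2}$ for every such prior, even with $p=1$. By Theorem 2(iii), no modification achieves this rate uniformly near a singular solution satisfying Assumption 3.

## 4 Technical lemmas

The first lemma is classical in substance (Csiszár, 1984; Borwein and Lewis, 1993; Gamboa and Gassiat, 1997). We prove the form used above.

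**Lemma 1 (Duality).** *Under Assumptions 1 and 2, the description (1)–(2) holds, with the stated bounds on $\|\hat v\|$ and $\mathbb P(\Omega_\Psi)$, and with $\|v^*\|\le R$. The minimizer $\mu^*$ is unique in the regular case and under Assumption 3.*

**Proof.** After truncation, $g_0$ takes its values in a compact subset of the interior of the convex hull of the support of $\nu$. Then $\Lambda^*(g_0)\le C$. Put $2\gamma=\eta-\|P[\Phi g_0]-y\|>0$ and
$$\Omega_\Psi=\{\|P_n[\Psi g_0]-P[\Phi g_0]\|\le\gamma\}.$$
Markov's inequality gives $\mathbb P(\Omega_\Psi^c)\le C(\delta+n^{-1/2})$.

Since $\Lambda(s)\ge sg_0-C$, we have $H(\Phi,v)\ge\gamma\|v\|-C$. The same holds for $H_n(\Psi,v)$ on $\Omega_\Psi$. Both functions are convex, lower semicontinuous and zero at the origin. So they have minimizers, all of norm at most $R=C/\gamma$.

*The estimate.* If $\hat s=\alpha$ at a node, then $t\mapsto H_n(\Psi,t\hat v)$ has left derivative $+\infty$ at $1$, contradicting minimality. Hence $\hat s<\alpha$ at all nodes, and the first-order condition is $P_n[\Psi\hat g]=y-\eta\hat u$. This point minimizes $\langle\hat v,\cdot\rangle$ over $K$.

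Let $Q_0$ be the product of the laws $e^{\hat s(X_i)z-\Lambda(\hat s(X_i))}d\nu(z)$, whose means are $\hat g(X_i)$. For an admissible $Q$ of finite entropy,
$$\mathrm{KL}(Q|\nu^{\otimes n})=\mathrm{KL}(Q|Q_0)+n\langle\hat v,\mathbb E_QL_n[\Psi]\rangle-nP_n[\Lambda(\hat s)].$$
Thus $\hat Q=Q_0$, which proves (2).

*The target.* If $\alpha=\infty$, the first-order condition for $v^*$ shows that $g^*P$ satisfies (1).

If $\alpha<\infty$, the convex functional $F(s)=P[\Lambda(s)]$ on $C(\mathcal X)$ is finite and continuous at $0$. The subdifferential sum and chain rules therefore apply (Ekeland and Temam, 1976, Chapter I). They give a signed measure $\mu^*\in\partial F(s^*)$ with $\mu^*[\Phi]=y-\eta u^*$. Also $s^*\le\alpha$, because $F(s^*)<\infty$ and $P$ has full support.

For continuous $\phi\ge0$, test the subgradient inequality at $s^*-t\phi$ and let $t\downarrow0$. Monotone convergence gives $\mu^*[\phi]\ge P[g^*\phi]$. So $g^*$ is integrable, $P(s^*=\alpha)=0$, and $\sigma=\mu^*-g^*P\ge0$. Testing at $s^*+t\phi$, with $\phi$ compactly supported in $\{s^*<\alpha\}$, shows that $\sigma$ vanishes on that set.

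In both cases, Young's inequality gives, for every feasible $\mu$,
$$I(\mu)\ge\mu[s^*]-P[\Lambda(s^*)]\ge\mu^*[s^*]-P[\Lambda(s^*)]=I(\mu^*).$$
Equality forces $\mu$ to have density $g^*$ and a singular part carried by $\{s^*=\alpha\}$. If $v^*\neq0$, it also forces $\mu[\Phi]=y-\eta u^*$. Uniqueness follows in the two stated cases. ∎

**Lemma 2 (Quadratic growth).** *In the setting of Theorem 1(i), there is a random variable $S_n\ge0$ with $\mathbb ES_n\le Cn^{-1/2}$ such that*
$$H_n(\Phi,v^*+w)-H_n(\Phi,v^*)\ge c\|w\|^2-S_n\|w\|\qquad(\|w\|\le\epsilon_0).$$

**Proof.** Let $v=v^*+w$. On the relevant compact interval, $\Lambda''\ge2c_0>0$. By Taylor's formula and (1), the left side is at least
$$\langle w,(P_n-P)[\Phi g^*]\rangle+c_0P_n[\langle w,\Phi\rangle^2]+\eta(\|v\|-\langle u^*,v\rangle).$$
Take
$$S_n=\|(P_n-P)[\Phi g^*]\|+c_0\|(P_n-P)[\Phi\otimes\Phi]\|_{HS},$$
where the second norm is the Hilbert–Schmidt norm. Both terms are norms of centred averages of bounded Hilbert-valued variables, so $\mathbb ES_n\le Cn^{-1/2}$. It remains to prove
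$$c_0P[\langle w,\Phi\rangle^2]+\eta(\|v\|-\langle u^*,v\rangle)\ge c\|w\|^2.\tag{14}$$

If $\|u^*\|<1$, then $v^*=0$, and the second term is at least $\eta(1-\|u^*\|)\|w\|$.

If $\|u^*\|=1$, write $w=au^*+w_\perp$ with $w_\perp\perp u^*$. As in (9), the second term is at least $c\|w_\perp\|^2$. The function $\langle u^*,\Phi\rangle$ is not zero almost everywhere, since otherwise (1) would give $\langle u^*,y-P[\Phi g_0]\rangle=\eta$, contradicting Assumption 1. The inequality
$$|a|\,\|\langle u^*,\Phi\rangle\|_{L^2(P)}\le\|\langle w,\Phi\rangle\|_{L^2(P)}+C\|w_\perp\|$$
then proves (14). ∎

**Lemma 3 (Weighted empirical measure).** *Under Assumptions 1–3, $\mathbb E\|g^*P_n-g^*P\|_{BL}\le Cn^{-1/d}$.*

**Proof.** We adapt the multiscale argument of Dudley (1969). Let $t=n^{-1/d}$. The region $r\le t$ contributes at most $2P[g^*\mathbf 1_{r\le t}]\le Ct^{d-2}\le Ct$.

Put $G=g^*\mathbf 1_{r>t}$ and $\zeta=GP_n-GP$. Since $d\ge3$, we have $P[G^2]\le C/t$. Let $\mathcal D_k$ be the partition into dyadic cubes of side $2^{-k}$, and choose $N$ with $t\le2^{-N}<2t$. Approximating a test function by its values at the centres of successive cubes gives
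$$\|\zeta\|_{BL}\le Ct\,|\zeta|(\mathcal X)+C\sum_{k=0}^N2^{-k}\sum_{Q\in\mathcal D_k}|\zeta(Q)| .$$
We have $\mathbb E|\zeta|(\mathcal X)\le C$ and $\mathbb E|\zeta(Q)|\le n^{-1/2}P[G^2\mathbf 1_Q]^{1/2}$.

At level $k$, a bounded number of cubes lie within $2^{-k}$ of some $x_j$. For these, use $P[G^2]\le C/t$. On any other cube, $r$ varies by a bounded factor, so $P[G^2\mathbf 1_Q]^{1/2}\le C2^{kd/2}P[r^{-2}\mathbf 1_Q]$. Hence
$$\mathbb E\|\zeta\|_{BL}\le Ct+Ct^{d/2}\sum_{k=0}^N2^{-k}\big(t^{-1/2}+2^{kd/2}\big)\le Ct .\qquad∎$$

**Lemma 4 (Stability of the assumptions).** *Let Assumptions 1–3 hold for $\Phi$, and keep $y,\eta,P,\nu$ fixed. Then they hold for all $\tilde\Phi$ in a $C^2$ neighbourhood of $\Phi$, with uniform constants in (5) and in Theorem 2(i). As $\tilde\Phi\to\Phi$ in $C^2$, we have $\tilde v\to v^*$, $\tilde x_j\to x_j$ and $\tilde a_j\to a_j$.*

**Proof.** Let $\tilde\Phi\to\Phi$ in $C^2$. Assumption 1 eventually holds with the same $g_0$. Lemma 1 gives $\tilde v,\tilde u,\tilde s$ and $\tilde\mu=\tilde gP+\tilde\sigma$, with $\tilde v$ bounded. The masses $\tilde\mu(\mathcal X)$ are bounded by the argument of Step 1 of Theorem 2(i).

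Subtract the two moment equations and pair with $w=\tilde v-v^*$. This gives
$$P[(\tilde g-g^*)(\tilde s-s^*)]+\tilde\sigma[\alpha-s^*]+\sum_ja_j(\alpha-\tilde s(x_j))+\eta\langle w,\tilde u-u^*\rangle\to0 .$$
All terms are nonnegative. Hence $\langle w,\Phi(x_1)\rangle\to0$, and $w_\perp\to0$ by (9). By (10), $w\to0$, so $\tilde s\to s^*$ in $C^2$.

It follows that $\tilde s$ is uniformly strongly concave on a fixed ball about each $x_j$, with a maximizer $\tilde x_j\to x_j$ there. Outside these balls, $\tilde s\le\alpha-c$. Since $\tilde s\le\alpha$ everywhere,
$$\alpha-\tilde s(x)\ge c\min_j|x-\tilde x_j|^2 .$$
The functions $\tilde g$ are therefore uniformly integrable, and they converge to $g^*$ in $L^1(P)$. Also $\tilde\sigma=\sum_j\tilde a_j\delta_{\tilde x_j}$. The moment equation and linear independence give $\tilde a_j\to a_j>0$. In particular $\tilde s(\tilde x_j)=\alpha$, and Assumption 3 holds.

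The constants in Lemma 3 and Theorem 2(i) depend on the operator only through its $C^2$ norm, the margin in Assumption 1, the constants in (5), upper and lower bounds for $\|v^*\|$ and the $a_j$, and the least eigenvalue of the Gram matrix of the $\Phi(x_j)$. All of these are controlled near $\Phi$. ∎
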